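# Paying for Uniformity Once: Sharp Uniform PAC Bounds for Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Uniform-PAC guarantee limits the number of $\varepsilon$-suboptimal episodes at every accuracy $\varepsilon$ at once. For episodic MDPs with $S$ states, $A$ actions, horizon $H$ and time-dependent dynamics, we give a computationally efficient algorithm whose bound, for any fixed $\eta>0$ and all $\varepsilon\le H/\ln(2SH)$, is
$$\Big(\frac12+\eta\Big)\frac{H^2}{\varepsilon^2}\ln\ln\max\Big\{e,\frac H\varepsilon\Big\}+O_\eta\Big(\frac{SAH^3}{\varepsilon^2}\ln\frac{2SAH}{\delta}\Big),$$
where $\delta$ is the failure probability. There is no term quadratic in $S$, and the iterated logarithm is not multiplied by the number of states or actions. We prove that the constant $1/2$ is optimal. The second term matches the known lower bound up to a constant when $\delta\le 1/(SAH)$.

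## 1 Introduction

When each episode of a reinforcement learning algorithm affects a person, both the number and the severity of its mistakes matter. Dann, Lattimore and Brunskill [1] introduced Uniform-PAC bounds to control the two together. With probability $1-\delta$, and for all $\varepsilon$ jointly, their algorithm UBEV has at most
$$O\Big(\frac{SAH^4}{\varepsilon^2}\min\{1+\varepsilon S^2A,\,S\}\operatorname{polylog}\big(S,A,H,\tfrac1\varepsilon,\tfrac1\delta\big)\Big)$$
episodes that are not $\varepsilon$-optimal. Later work removed the extra factor $H$ from the leading term [2]. It left a lower-order term quadratic in $S$, as well as logarithmic factors that hide the cost of uniformity in $\varepsilon$.

We remove that term and determine that cost. Specifically:

- (a) As $\varepsilon\to0$, the best possible coefficient of $\varepsilon^{-2}\ln\ln(1/\varepsilon)$ in a Uniform-PAC bound is exactly $H^2/2$, for all $S,A\ge2$ and $\delta<1/2$.
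- (b) The rest of our bound is $O(SAH^3\varepsilon^{-2}\ln(2SAH/\delta))$ for all $\varepsilon\le H/\ln(2SH)$.
- (c) Coarser accuracies cost at most one more factor $\ln(2SH)$.

The main idea is that an MDP forces decisions at no more than about $SAH$ well-separated scales. Time-uniform confidence is needed only to discover these scales, and each discovery can be confirmed by a single scalar test. Our algorithm, LAP, alternates between locating the next scale and pruning actions at that scale.

**Notation and setup.** We use the model of [1]. An episode starts in $s_1\sim p_0$. At step $t\in[H]$, taking action $a$ in state $s$ yields a reward $r\in[0,1]$ and a successor $s'$. Their joint law $P_i$ is unknown and depends on the *triple* $i=(s,a,t)$. As permitted in [1], $r$ and $s'$ may be dependent.

Before episode $k$ the algorithm selects, possibly at random, a deterministic policy $\pi_k:\mathcal S\times[H]\to\mathcal A$. Let $\rho^\pi$ be the expected total reward of $\pi$, and let $\rho^\star,V^\star,Q^\star$ be the optimal return and value functions. Put
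$$\Delta_k=\rho^\star-\rho^{\pi_k},\qquad N_\varepsilon=\#\{k\ge1:\Delta_k>\varepsilon\},\qquad R(T)=\sum_{k\le T}\Delta_k .$$
We write $\operatorname{llnp}(x)=\ln\ln\max\{e,x\}$. The letter $C$ denotes absolute constants and $C_\eta$ denotes constants depending only on $\eta$. Both may change from line to line.

## 2 Uniform PAC and Existing Bounds

**Definition 1 (Uniform-PAC [1]).** An algorithm has Uniform-PAC bound $F$ at level $\delta$ if, in every MDP of the given size,
$$\mathbb P(\exists\,\varepsilon>0:\ N_\varepsilon>F(\varepsilon))\le\delta .$$

The closest earlier results are the following.

- *Uniform-PAC.* ORLC [2] has the best tabular bound we know of. For time-independent dynamics it is $\tilde O((SAH^2/\varepsilon^2+S^2AH^3/\varepsilon)\ln(1/\delta))$. Adding the time index to the state gives $\tilde O(SAH^3/\varepsilon^2+S^2AH^5/\varepsilon)$ in our setting.
- *Last-iterate guarantees.* Liu et al. [3] study a stronger criterion, with larger polynomial factors for MDPs.
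- *High probability regret.* Zhang et al. [4] obtain $\tilde O(\sqrt{SAH^3T})$ with no lower-order term.
- *Expected regret.* Zamir et al. [5] obtain $O(\sqrt{SAH^3T}+S^2AH^3\ln^2T)$ for known $T$.

**Limitations of the Uniform-PAC bounds.** The quadratic terms of UBEV and ORLC dominate unless $\varepsilon$ is polynomially small in $S$. Both algorithms also put an iterated logarithm into every confidence interval, so it multiplies the whole bound.

**Limitations of the regret bounds.** A regret bound does not imply that $N_\varepsilon$ is finite [1, Theorem 2]. Moreover, the union bound that removes the quadratic term in [4] grows with $T$, whereas $N_\varepsilon$ counts mistakes over an infinite run.

### 2.1 Lower Bounds

Suppose that $S\ge6$, $A\ge2$, $S=3+(A^h-1)/(A-1)$ for an integer $h$, $H\ge\max\{4,3h\}$, $\varepsilon\le H/24$ and $\delta\le1/16$. Domingues et al. [6, Corollary 8] show that even a bound for this one $\varepsilon$ must satisfy
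$$F(\varepsilon)\ge\frac{SAH^3}{6912\,\varepsilon^2}\ln\frac1\delta-1. \tag{1}$$
Uniformity in $\varepsilon$ adds a second requirement.

**Theorem 1.** *Let $S,A\ge2$ and $\delta<1/2$, and let $F$ be a finite Uniform-PAC bound at level $\delta$. For each $\eta\in(0,1/2)$, the number of integers $j\le J$ with*
$$F(H2^{-j})\le(\tfrac12-\eta)\,4^j\ln j$$
*is $O(J^{1-\eta}\ln J)$, with a constant depending only on $\eta$ and $\delta$. In particular,*
$$\limsup_{\varepsilon\to0}\frac{\varepsilon^2F(\varepsilon)}{\ln\ln(1/\varepsilon)}\ge\frac{H^2}2 .$$

The proof is in Appendix A. It adapts the sequential testing arguments of Farrell [7] and Chen and Li [8]. An algorithm must eventually abandon a slightly inferior action. If it does so too quickly at scale $2^{-j}$, it abandons an exactly tied action at that scale with probability about $j^{-1+\eta}$. These events are nearly disjoint, so this can happen at few scales.

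## 3 The LAP Algorithm

In the algorithm and its analysis we divide rewards by $H$, so total rewards lie in $[0,1]$. We prepend a step $t=0$ with one state, one action, zero reward and successor law $p_0$.

The inputs are $\delta\in(0,1)$ and $\eta\in(0,1/10]$, with $1/\eta$ an integer. Define
$$d=SAH+1,\qquad\lambda=\ln(2SH),\qquad K=4/\eta^2,\qquad\Gamma=3^{H+2},$$
$$G=\big\lceil\log_2\big(4K(4S\Gamma^2)^{H+1}\big)\big\rceil,\qquad \beta=\Big\lceil\ln\frac{140KGSd^2}{\delta}\Big\rceil,\qquad B(x)=d\beta\Big(\frac1{x^2}+\frac\lambda x\Big).$$
There are at most $d$ triples, and $\lambda\le\beta\le C_\eta\ln(2SAH/\delta)$.

LAP maintains sets $\mathcal A_t(s)$ of *active* actions and plays only these. The *spread* of these sets is the difference between the largest and smallest returns of policies that use them.

**The subroutine $\mathrm{Opt}(j)$.** This is an optimistic learner tuned to accuracies near $2^{-j}$. Each copy starts without data.

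The observations of each triple are split into consecutive batches of sizes $n_\ell=2^\ell\beta$, for $\ell=1,2,\dots$. The *level* of a triple is its number of completed batches. Let $\hat P_{i\ell}$ and $\widehat{\operatorname{Var}}_{i\ell}$ denote mean and variance under the empirical law of batch $\ell$. For $V:\mathcal S\to[0,2]$, write $r+V$ for the variable $r+V(s')$, and set
$$\beta_\ell=\beta+2\ln(1+|\ell-2j|),\qquad\alpha_\ell=32\beta_\ell/n_\ell,$$
$$b_{i\ell}(V)=\sqrt{\alpha_\ell\widehat{\operatorname{Var}}_{i\ell}(r+V)+36\alpha_\ell^2},\qquad f^\pm_{i\ell}(V)=\hat P_{i\ell}(r+V)\pm b_{i\ell}(V).$$
The formulas for $n_\ell,\beta_\ell,\alpha_\ell$ are also used at $\ell=0$.

Before each episode, $\mathrm{Opt}(j)$ plans backwards from $\overline V_{H+1}=\underline V_{H+1}=0$. For $i=(s,a,t)$ at level $\ell\ge1$,
$$\overline Q_i=\min\{2,f^+_{i\ell}(\overline V_{t+1})\},\qquad \underline Q_i=\max\{0,f^-_{i\ell}(\underline V_{t+1})\}.$$
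At level $0$, $\overline Q_i=2$ and $\underline Q_i=0$. The values $\overline V_t(s)$ and $\underline V_t(s)$ are the respective maxima over $\mathcal A_t(s)$, and $W_t=\overline V_t-\underline V_t\ge0$. The policy is greedy for $\overline Q$.

> **Algorithm 1: LAP (Locate And Prune)**
>
> Start with all actions active and repeat the following *round*.
>
> **Locate.** For trials $j=1,2,\dots$, put $u=2^{-j}$ and $T_j=\lceil4KC_0B(u)\rceil$, where $C_0\ge1$ is the absolute constant of Lemma C.5.
>
> 1. Run $\mathrm{Opt}(j)$ for $T_j$ episodes. Record its policies in a list $\mathcal L^+$.
> 2. Run a new copy for $T_j$ episodes, feeding it the rewards $1/H-r$ at steps $t\ge1$. Record its policies in $\mathcal L^-$.
> 3. Let $g$ be the average total reward in the first run minus that in the second, using the actual rewards $r$. If $g<Ku$, go to the next trial.
> 4. *Replay.* Let $m$ be the least multiple of $T_j$ with $m\ge(\frac12+5\eta)(\ln j+K\beta)/g^2$. Cycle through $\mathcal L^+$ for $m/\eta$ episodes and through $\mathcal L^-$ for $m$ episodes. Let $g'$ be the new difference of averages.
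> 5. If $g'\ge(1-\eta)g$, accept $j$ and go to Prune. Otherwise go to the next trial.
>
> **Prune.**
>
> 6. Run a new copy of $\mathrm{Opt}(j)$ until its planning step gives $W_0\le2^{-2G}u$.
> 7. Keep an active triple $i=(s,a,t)$ exactly when $\overline V_t(s)-\underline Q_i\le\Gamma W_t(s)$.

An action maximizing $\underline Q$ is always kept, so no action set becomes empty. Planning takes $O(S^2AH)$ arithmetic operations per episode.

The algorithm builds on several known ideas.

- Monotone variance bonuses come from MVP [9], and we use disjoint doubling batches as in [4]. Our backup is strictly monotone, which lets optimistic data support pruning.
- Confidence sequences tuned to a chosen sample size are standard [10]. LAP learns which sample sizes to tune them to.
- Upper and lower value estimates appear in [2], and action elimination in [11]. Here elimination bounds the number of restarts.

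## 4 Uniform PAC Analysis

**Theorem 2.** *With probability at least $1-\delta$, LAP satisfies, for all $\varepsilon\in(0,H]$ jointly and in the original reward units,*
$$N_\varepsilon\le\Big(\frac12+16\eta\Big)\frac{H^2}{\varepsilon^2}\operatorname{llnp}\frac H\varepsilon+C_\eta\,\frac{SAH^3}{\varepsilon^2}\Big(1+\frac{\varepsilon\ln(2SH)}{H}\Big)\ln\frac{2SAH}\delta .$$
*On the same event $\Delta_k\to0$. For $\eta=1/10$, on that event and for all $T$,*
$$R(T)\le C\sqrt{H^2T\Big(SAH\ln\frac{2SAH}\delta+\operatorname{llnp}T\Big)}+C\,SAH^2\ln^2(2SH)\ln\frac{2SAH}\delta .$$

Since $\eta$ can be arbitrarily small, Theorems 1 and 2 give the following.

**Corollary 1.** *For $S,A\ge2$, $H\ge1$ and $\delta\in(0,1/2)$,*
$$\inf_F\ \limsup_{\varepsilon\to0}\frac{\varepsilon^2F(\varepsilon)}{\ln\ln(1/\varepsilon)}=\frac{H^2}{2},$$
*where the infimum is over all achievable Uniform-PAC bounds at level $\delta$.*

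### 4.1 Enabling an Additive Iterated Logarithm

Chen and Li [8] showed that, in best-arm identification, the unbounded iterated-logarithm cost need only be charged to the smallest gap. Our setting is harder in two ways: policies share triples, and we must control every mistake level throughout the run.

LAP allows $\mathrm{Opt}(j)$ to fail when $2^{-j}$ is far above the spread. At worst, such a failure triggers an unnecessary replay, which is cheap at that scale. The replay is therefore the only test that needs a union bound over all trials. It concerns one scalar, so its $\ln j$ term carries no factor $SAH$.

### 4.2 Proof Sketch

We first show that $\mathrm{Opt}(j)$ has $O(B(x))$ episodes with gap above $x$, for all $x$ within a factor $2^{3G}$ of $2^{-j}$ (Lemma C.5). The width of this window enters only through $\ln G$.

To avoid a second factor $S$, we use the union bound over orders of batch completion from [4]. We make it apply to an infinite run by replacing high-level estimates, in the analysis only, with the true model. We apply it only to $\overline V-V^\star$, so that its cost falls in the lower-order term.

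Next, Locate finds the spread up to a constant factor (Lemma C.6). Prune then keeps all optimal actions and reduces the spread by a factor $2^G$ (Lemma C.4). Each round with positive spread thus deletes a triple, so at most $d$ rounds need a confidence guarantee. Their mistake counts form geometric series. Appendix C contains the full proof.

### 4.3 Discussion of the LAP Bound

For $\varepsilon\le H/\ln(2SH)$ and $\delta\le1/(SAH)$, the second term of Theorem 2 matches (1) up to a constant wherever (1) applies. If $H\ge\ln S$, the factor $1+\varepsilon\ln(2SH)/H$ is at most $3$ for every $\varepsilon\le1$. At $\varepsilon=1$, for example, our bound is linear in $S$, while those of UBEV and ORLC are quadratic.

The first term takes over only at extremely small $\varepsilon$. There, Theorem 1 shows that it is necessary at all dyadic accuracies outside a set of density zero.

Two logarithmic gaps remain: a factor $\ln(2SAH)$ at constant $\delta$, and a factor of at most $\ln(2SH)$ at the coarsest accuracies. Our regret bound holds for all $T$ jointly and is linear in $S$ in its lower-order term, but it does not improve the leading term of the expected regret in [5]. The constants are large, and we make no claim about practical performance.

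## 5 Conclusion

Requiring a PAC guarantee at all accuracies costs one additive iterated logarithm, with optimal coefficient $H^2/2$. LAP comes arbitrarily close to this coefficient with a bound that is linear in $SA$, up to logarithms, at every accuracy.

It is open whether $\ln(2SAH/\delta)$ can be replaced by $\ln(2/\delta)$. Another question is whether time-independent dynamics allow a factor $H$ to be saved in the second term without reintroducing a term quadratic in $S$.

# Appendices

## A PAC Lower Bound

*Proof of Theorem 1.* This proof uses the original reward units. The MDP $M_\theta$ has a fixed initial state. There, action $1$ succeeds with probability $1/2+\theta$ and every other action succeeds with probability $1/2$. Success pays $1$ and leads to an absorbing state that pays $1$ at all later steps. Failure pays $0$ throughout. Two states suffice, because the dynamics may depend on time.

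Let $n\le\infty$ be the number of episodes that begin with action $1$. Draw the successive outcomes of this action in advance. For $m'\le m$, the events $\{n\le m\}$ and $\{m'<n\le m\}$ depend on these outcomes only through the first $m$. All other randomness has a law that does not depend on $\theta$.

Call $j$ *exceptional* if it satisfies the inequality in the theorem. For such $j$ put
$$\varepsilon=H2^{-j},\quad\theta=(1+1/j)2^{-j},\quad m'=\lfloor4^j/j\rfloor,\quad m=\lfloor(\tfrac12-\eta)4^j\ln j\rfloor,$$
and let $E_j=\{m'<n\le m\}$. Asymptotic notation refers to $j\to\infty$.

In $M_\theta$, finite $n$ forces $N_\varepsilon=\infty$, so $\mathbb P_\theta(n\le m')\le\delta$. Since $m'\theta^2\to0$, Pinsker's inequality gives $\mathbb P_{-\theta}(n\le m')\le\delta+o(1)$. In $M_{-\theta}$ we have $N_\varepsilon=n$, so $\mathbb P_{-\theta}(n>m)\le\delta$. Hence
$$\mathbb P_{-\theta}(E_j)\ge1-2\delta-o(1).$$

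Let $Z$ be the log-likelihood ratio of the first $m$ outcomes under $-\theta$ against $0$. Under $\mathbb P_{-\theta}$ it has mean $m(2\theta^2+O(\theta^4))=(1-2\eta+o(1))\ln j$ and variance $O(\ln j)$. By Chebyshev's inequality,
$$\mathbb P_0(E_j)\ge j^{-(1-\eta)}\,\mathbb P_{-\theta}\big(E_j,\ Z\le(1-\eta)\ln j\big)\ge(1-2\delta-o(1))\,j^{-(1-\eta)}.$$

For $j\le J$, the event $E_j$ implies $n/\ln J\le4^j<nJ$. Thus at most $O(\ln J)$ of these events occur together, and their $\mathbb P_0$-probabilities sum to $O(\ln J)$. There are therefore $O(J^{1-\eta}\ln J)$ exceptional $j\le J$. The last assertion follows from $\ln\ln(2^j/H)=\ln j+O(1)$. ∎

If rewards are required to be independent of successors, set the first reward to zero. The proof then applies with $H-1$ in place of $H$.

## B The Planning Step

From now on rewards are normalized as in Section 3. We omit the indices $i,\ell$ when they are clear.

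**Lemma B.1 (Backups).** *Let $V,V':\mathcal S\to[0,2]$. Then $|f^\pm(V)-f^\pm(V')|\le\|V-V'\|_\infty$. If $V\ge V'$, then*
$$\tfrac12\hat P(V-V')\le f^\pm(V)-f^\pm(V')\le\tfrac32\hat P(V-V').$$

*Proof.* With $Y=r+V\in[0,3]$,
$$\frac{\partial f^\pm}{\partial V(z)}=\hat P(z)\pm\frac{\alpha}{b(V)}\hat P\big[\mathbb 1\{s'=z\}(Y-\hat PY)\big].$$
Since $b\ge6\alpha$, this derivative lies in $[\frac12\hat P(z),\frac32\hat P(z)]$. The derivatives sum to $1$ over $z$. Integrating along the segment from $V'$ to $V$ proves both claims. ∎

## C Details of PAC Analysis

Put $\delta_1=35GSd\,e^{-\beta}$, so that $4K\delta_1\le\delta/d$. An *$x$-mistake* is an episode whose normalized gap exceeds $x$. We prove the theorem first and then the lemmas it uses.

### C.1 Proof of Theorem 2

Let $\Lambda_n$ be the spread at the start of round $n$, and let $u_n$ be the accepted value of $u$. Condition on the history before this round. Suppose that $\Lambda_n>0$ and that an optimal policy is active.

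With probability at least $1-4K\delta_1$, the conclusions of Lemma C.6 hold for Locate, and the copy used by Prune avoids the failure event of Lemma C.1. Call such a round *good*. In a good round, $u_n\le\Lambda_n<4Ku_n\le2^Gu_n$.

By Lemma C.3, every episode executed by Prune has
$$\overline V_0-V_0^\star\ge W_0/\Gamma>2^{-3G}u_n .$$
By Lemma C.5, Prune therefore terminates. For every $x<\Lambda_n$, its number of $x$-mistakes is at most
$$C_0B(\max\{x,2^{-3G}u_n\}). \tag{2}$$
By Lemma C.4, an optimal policy stays active and
$$\Lambda_{n+1}\le2^{-G}u_n\le2^{-G}\Lambda_n. \tag{3}$$

A good round thus deletes a triple, so the spread is zero after at most $d$ good rounds. From then on, every available policy is optimal. By a union bound, all rounds with positive spread are good with probability at least $1-\delta$. We work on this event.

Fix $x\in(0,1]$. Only rounds with $\Lambda_n>x$ can contain $x$-mistakes. Let these be rounds $1,\dots,M$. By (3), $\Lambda_{n+3}\le2^{-3G}u_n$ for $n\le M-3$. Summing (2), the Prune stages contribute at most
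$$C_0\Big(3B(x)+\sum_{n\le M-3}B(\Lambda_{n+3})\Big)\le5C_0B(x).$$

Also by (3),
$$\sum_{n\le M}\Lambda_n^{-2}\le\frac{1+\eta}{x^2},\qquad\sum_{n\le M:\,u_n>x}u_n^{-2}\le\frac2{x^2},\qquad\sum_{n\le M}B(\Lambda_n)\le2B(x).$$
By Lemma C.6, the Locate stages therefore contribute at most
$$(\tfrac12+16\eta)\,x^{-2}\ln\log_2(4K/x)+C_\eta B(x).$$
Now use $\ln\log_2(4K/x)\le\operatorname{llnp}(1/x)+C_\eta$ and set $x=\varepsilon/H$. This proves the mistake bound, and hence convergence.

For the regret, let $\eta=1/10$, $z=d\beta+\operatorname{llnp}T$ and $x_0=\sqrt{z/T}\ge1/T$. Since $\lambda/x\le x^{-2}+\lambda^2$, we have $N_{Hx}\le C(z/x^2+d\beta\lambda^2)$ for $x\ge x_0$. Thus
$$R(T)/H\le\int_0^1\min\{T,N_{Hx}\}\,dx\le Tx_0+Cz/x_0+Cd\beta\lambda^2,$$
which is the stated bound. ∎

### C.2 Failure Events and Their Probabilities

In Sections C.2–C.4 we fix the action sets and one copy of $\mathrm{Opt}(j)$, run forever. The conclusions then hold for any initial part of its run. Optimal values and gaps refer to the MDP restricted to the active actions.

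We generate the run by drawing in advance an independent i.i.d. sequence from $P_i$ for each triple, and revealing one entry per visit. All batches are then defined and mutually independent.

Let $w_{ki}$ be the probability that $\pi_k$ visits $i=(s,a,t)$, and put
$$\sigma_i^2=\operatorname{Var}_i(r+V^\star_{t+1}),\qquad \operatorname{gap}_i=V^\star_t(s)-Q^\star_i,\qquad b^\star=b_{i\ell}(V^\star_{t+1}),\qquad D_t=\overline V_t-V_t^\star .$$
We require the following for all $i$, all $\ell\ge1$ and all states $z$:

- (E1) $|\hat P_{i\ell}(r+V^\star_{t+1})-Q_i^\star|\le b^\star/2$.
- (E2) $\widehat{\operatorname{Var}}_{i\ell}(r+V^\star_{t+1})\le2\sigma_i^2+\alpha_\ell$.
- (E3) $P_i(z)\le2\hat P_{i\ell}(z)+\alpha_\ell$.
- (E4) $|\hat P_{i\ell}(z)-P_i(z)|\le\sqrt{\alpha_\ell}$ and $|(\hat P_{i\ell}-P_i)r|\le\sqrt{\alpha_\ell}$.

For all $i$ and all $\ell\ge0$ we also require:

- (E5) The sum of $w_{ki}$ over episodes that start with $i$ at level $\ell$ is at most $8n_\ell$.

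The last requirement needs some preparation. Call an integer $q\ge0$ *near* if $|q-j|\le3G$. Since $\beta\ge\ln(1+6G)$, every near $q$ satisfies
$$\beta_\ell\le3\beta+2\ln(1+|\ell-2q|). \tag{4}$$
For a large absolute constant $c$, fixed in Lemma C.5, define
$$J=2q+\lceil c\lambda\rceil,\qquad\zeta=12\cdot2^{-q-c\lambda/4}\le1 .$$
By (4) and the inequality $3+2\ln(1+y)\le4\cdot2^{y/2}$ for $y\ge0$,
$$\sqrt{\alpha_\ell}\le\zeta\quad\text{for all }\ell\ge J. \tag{5}$$

A *profile* $p$ assigns a number $p_i\in\{0,\dots,J\}$ to each triple. Let $V^p$ be the result of the optimistic recursion with triple $i$ at level $p_i$, except that triples with $p_i=J$ use the exact backup $\min\{2,P_i(r+V^p_{t+1})\}$. For fixed $p$, the function $V^p_{t+1}$ depends only on batches from steps after $t$.

A *chain* is a sequence of profiles from $(0,\dots,0)$ to $(J,\dots,J)$ that raises one coordinate by one at each move. There are at most $d^{dJ}$ chains, each containing at most $dJ+1$ profiles.

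Put $\kappa=1/24$. For $U:\mathcal S\to[-1,2]$, define
$$\Psi_{i\ell}(U)=(\hat P_{i\ell}-P_i)U+\kappa\hat P_{i\ell}(U-P_iU)^2-3\kappa\operatorname{Var}_i(U).$$
For a chain $\mathcal C$ and $0<\ell<J$, let
$$X_{i\ell}=\max\Big\{0,\ \max_{p\in\mathcal C}\kappa n_\ell\Psi_{i\ell}(V^p_{t+1}-V^\star_{t+1})\Big\}.$$
Set $X_{i\ell}=0$ for all other $\ell$. The last requirement is:

- (E6) For every near $q$ and every chain, $\sum_{i,\ell}X_{i\ell}\le dJ\ln(d(dJ+2))+\beta$.

The failure event $\mathcal F$ is that one of (E1)–(E6) is violated.

**Lemma C.1.** $\mathbb P(\mathcal F)\le\delta_1$.

*Proof.* Fix $i$ and $\ell\ge1$, and apply Appendix D with $y=\beta_\ell$. Lemma D.1 gives (E1), because $r+V^\star_{t+1}\in[0,1]$. Lemma D.2 applied to $(r+V^\star_{t+1}-Q_i^\star)^2$ gives (E2), and applied to $\mathbb 1\{s'=z\}$ it gives (E3). Hoeffding's inequality gives (E4). Together these fail with probability at most $9Se^{-\beta_\ell}$. Since $\sum_\ell e^{-\beta_\ell}\le3e^{-\beta}$, the total over $i,\ell$ is at most $27Sde^{-\beta}$.

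For (E5) we follow [1]. By Lemma D.2, except with probability $de^{-\beta}$, every triple has at least $\frac12\sum_{k'<k}w_{k'i}-\beta$ visits before every episode $k$. At level $\ell$ it has fewer than $4n_\ell-2\beta$ visits. Hence $\sum_{k'\le k}w_{k'i}\le8n_\ell$ whenever episode $k$ starts with $i$ at level $\ell$.

For (E6), fix $U$ and let $Z=U(s')-P_iU$, so that $|Z|\le3$. From $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\,e^{\kappa Z+\kappa^2Z^2}\le1+3\kappa^2\operatorname{Var}_i(U).$$
Therefore $\mathbb E\,e^{\kappa n_\ell\Psi_{i\ell}(U)}\le1$.

Now fix $q$ and a chain. Given the batches of all steps after $t$, the variables $X_{i\ell}$ of step $t$ are independent, and each $e^{X_{i\ell}}$ has conditional mean at most $dJ+2$. The variables of later steps are determined by this conditioning. Integrating out the steps in the order $0,1,\dots,H$ gives
$$\mathbb E\exp\Big(\sum_{i,\ell}X_{i\ell}\Big)\le(dJ+2)^{dJ}.$$
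By Markov's inequality and a union bound over chains and near $q$, (E6) fails with probability at most $(6G+1)e^{-\beta}$. The three contributions sum to at most $\delta_1$. ∎

**Lemma C.2 (Decoupling over an infinite run).** *Outside $\mathcal F$, for each near $q$ there is a chain such that, in every episode, each triple at a level $\ell\ge1$ satisfies*
$$\Psi_{i\ell}(D_{t+1})\le24X_{i\ell}/n_\ell+CSH\zeta .$$
*The constant $C$ does not depend on $c$.*

*Proof.* Levels never decrease. So the level vectors of all episodes, truncated at $J$, lie on one chain.

By (E4) and (5), for $\ell\ge J$ and every $V:\mathcal S\to[0,2]$,
$$|f^+_{i\ell}(V)-P_i(r+V)|\le12S\zeta .$$
If $p$ is the truncated level vector of an episode, Lemma B.1 and backward induction give $\|\overline V_t-V^p_t\|_\infty\le12(H+1)S\zeta$.

On its domain, $\Psi_{i\ell}$ is $C$-Lipschitz in the supremum norm. This proves the claim for $\ell<J$. For $\ell\ge J$, (E4) and (5) give, for every $U$,
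$$\Psi_{i\ell}(U)\le(\hat P-P)U+\kappa(\hat P-P)(U-PU)^2\le CS\zeta .\qquad∎$$

### C.3 Optimism and Pruning

**Lemma C.3 (Optimism).** *Outside $\mathcal F$, in every episode and for every $i=(s,a,t)$, we have $\underline Q_i\le Q_i^\star\le\overline Q_i$ and*
$$Q_i^\star-\underline Q_i\le(\Gamma-1)(\overline Q_i-Q_i^\star),\qquad D_t\le W_t\le\Gamma D_t,\qquad P_iD_{t+1}\le4S(\overline Q_i-Q_i^\star).$$

*Proof.* Let $\underline D_t=V^\star_t-\underline V_t$. We show by backward induction that $0\le\underline D_t\le3^{H+1-t}D_t$. This is trivial at $t=H+1$.

Assume it at $t+1$. At a positive level, (E1) and Lemma B.1 give
$$\overline Q_i-Q_i^\star\ge\min\{1,\tfrac12(b^\star+\hat PD_{t+1})\}, \tag{6}$$
$$0\le Q_i^\star-\underline Q_i\le\min\{1,\tfrac32(b^\star+\hat P\underline D_{t+1})\}.$$
Hence $0\le Q_i^\star-\underline Q_i\le3^{H+1-t}(\overline Q_i-Q_i^\star)$. This also holds at level $0$, where $\overline Q_i-Q_i^\star\ge1$.

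It follows that $\underline D_t\ge0$. Choosing an optimal action at $s$ gives $\underline D_t(s)\le3^{H+1-t}D_t(s)$, which completes the induction. The first two displayed claims follow, since $W=D+\underline D$ and $3^{H+1}\le\Gamma-1$.

For the last claim, (E3) gives
$$P_iD_{t+1}\le\min\{2,\,2\hat PD_{t+1}+2S\alpha\}\le\min\{2,\,2S(b^\star+\hat PD_{t+1})\}.$$
Compare this with (6). At level $0$, use $P_iD_{t+1}\le2$. ∎

**Lemma C.4 (Pruning).** *Outside $\mathcal F$, the rule in line 7, applied after any planning step, keeps every optimal action and leaves a spread of at most $2^GW_0$.*

*Proof.* For an optimal action, $\overline Q_i-Q_i^\star\le D_t(s)$. By Lemma C.3,
$$\overline V_t(s)-\underline Q_i=D_t(s)+Q_i^\star-\underline Q_i\le\Gamma D_t(s)\le\Gamma W_t(s),$$
so the action is kept.

Every kept triple satisfies $\overline V_t(s)-Q_i^\star\le\Gamma W_t(s)\le\Gamma^2D_t(s)$. The left side bounds both $\operatorname{gap}_i$ and $\overline Q_i-Q_i^\star$. Thus
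$$\operatorname{gap}_i\le\Gamma^2D_t(s),\qquad P_iD_{t+1}\le4S\Gamma^2D_t(s).$$
The gap of a policy is the expected sum of $\operatorname{gap}_i$ along its trajectory. For a policy using kept triples, this is at most
$$\Gamma^2\sum_{t=0}^H(4S\Gamma^2)^tD_0\le(4S\Gamma^2)^{H+1}D_0\le2^GW_0 .\qquad∎$$

### C.4 Decomposition of the Optimality Gap

**Lemma C.5 (Rate lemma).** *There is an absolute constant $C_0\ge1$ with the following property. Outside $\mathcal F$, for every $x\in(0,1]$ with $2^{-3G}\le2^jx\le2^{3G}$, at most $C_0B(x)$ episodes have $D_0+\Delta_k>x$.*

*Proof.* Rounding $x$ down to a power of two increases $B$ by at most a factor $4$. So assume that $x=2^{-q}$ with $q$ near, and take the chain of Lemma C.2.

*One step.* Let $i=(s,\pi_k(s,t),t)$ have level $\ell\ge1$, and abbreviate $D=D_{t+1}$. The triangle inequality for standard deviations and the AM–GM inequality give
$$b(\overline V_{t+1})\le b^\star+\sqrt{\alpha\widehat{\operatorname{Var}}(D)}\le b^\star+\kappa\hat P(D-PD)^2+6\alpha .$$
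Together with (E1), this yields
$$\overline V_t(s)-Q_i^\star\le P_iD+\tfrac18\operatorname{Var}_i(D)+\Psi(D)+\tfrac32b^\star+6\alpha .$$
By (E2) and Lemma C.2,
$$D_t(s)+\operatorname{gap}_i\le P_iD_{t+1}+\tfrac18\operatorname{Var}_i(D_{t+1})+e_{i\ell}, \tag{7}$$
where
$$e_{i\ell}=C\big(\sigma_i\sqrt{\alpha_\ell}+\alpha_\ell+X_{i\ell}/n_\ell+SH\zeta\big).$$
Inequality (7) also holds at level $0$, because its left side is at most $2$ and $\alpha_0\ge32$.

*One episode.* Let $v=\sum_iw_{ki}\operatorname{Var}_i(D_{t+1})$ and $\mathcal E_k=\sum_iw_{ki}e_{i\ell}$, with each triple at its current level. We bound $v$ in terms of itself, in the manner of [9]. Telescoping the second moments, and then using $0\le D\le2$ and (7),
$$v\le\sum_iw_{ki}\big[D_t(s)^2-(P_iD_{t+1})^2\big]\le4\sum_iw_{ki}\big(D_t(s)-P_iD_{t+1}\big)_+\le v/2+4\mathcal E_k .$$
Thus $v\le8\mathcal E_k$. Summing (7) with weights $w_{ki}$ now gives
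$$D_0+\Delta_k\le v/8+\mathcal E_k\le2\mathcal E_k. \tag{8}$$

We also need the total variance of the optimal values. We have $(r+V^\star_{t+1})^2\le(V^\star_{t+1})^2+2r$ and $V_t^\star(s)^2-(Q_i^\star)^2\le2\operatorname{gap}_i$. Telescoping gives
$$\sum_iw_{ki}\sigma_i^2\le2\rho^{\pi_k}+2\Delta_k\le2. \tag{9}$$

*Many episodes.* Take any finite set of $N$ episodes with $D_0+\Delta_k>x$. Let $\mu_{i\ell}$ be the sum of $w_{ki}$ over those of them in which $i$ has level $\ell$, and let $\mu_i=\sum_\ell\mu_{i\ell}$. By (E5) and (9),
$$\mu_{i\ell}\le8n_\ell,\qquad\sum_i\mu_i\sigma_i^2\le2N,\qquad\sum_i\mu_i=(H+1)N .$$
Splitting the levels according to whether $n_\ell\le\mu_i$ gives $\sum_\ell\mu_{i\ell}/\sqrt{n_\ell}\le C\sqrt{\mu_i}$.

For $\ell<J$, (4) and $\lambda\le\beta$ imply $\beta_\ell\le C\beta+2(2q-\ell)_+$. Hence, using Cauchy–Schwarz in the last step,
$$\sum_{i,\,\ell<J}\mu_{i\ell}\sigma_i\sqrt{\alpha_\ell}\le C\sqrt\beta\sum_i\sigma_i\sqrt{\mu_i}+Cd\sum_{\ell<2q}\sqrt{n_\ell(2q-\ell)}\le C\sqrt{d\beta N}+\frac{Cd\beta}x .$$
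By (E6), together with $\ln d\le\beta$ and $J\le C(q+\lambda)$,
$$\sum_{i,\,\ell<J}\mu_{i\ell}\Big(\alpha_\ell+\frac{X_{i\ell}}{n_\ell}\Big)\le C\sum_{i,\,\ell<J}(\beta_\ell+X_{i\ell})\le Cd(q+\lambda)(q+\beta)\le Cd\beta\Big(\lambda+\frac1x\Big).$$

By (5), all remaining terms of $2\sum_k\mathcal E_k$ add up to at most $CSH^2\zeta N$, with $C$ independent of $c$. Since $\zeta=12x(2SH)^{-(c\ln2)/4}$, we can fix an absolute $c$ for which this is at most $Nx/2$. Summing (8) gives
$$Nx/2\le C\sqrt{d\beta N}+Cd\beta(\lambda+1/x).$$
Therefore $N\le CB(x)$. ∎

### C.5 Locating the Spread

**Lemma C.6.** *Suppose that Locate starts with spread $\Lambda>0$ and that an optimal policy is active. With probability at least $1-3K\delta_1$, it accepts a value $u$ with $u\le\Lambda<4Ku$, and for every $x\in(0,\Lambda)$ its number of $x$-mistakes is at most*
$$\Big(\frac{1/2+12\eta}{\Lambda^2}+\frac{\eta\,\mathbb 1\{x<u\}}{u^2}\Big)\ln\log_2\frac{4K}x+C_\eta B(\Lambda).$$

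*Proof.* Let $j^\star$ be the least $j$ with $2K2^{-j}\le\Lambda$. Every trial $j\le j^\star$ has $\Lambda<4Ku$. Call such a trial *early* if $Ku\ge\Lambda/\eta$, and *late* otherwise. There are at most $1+\log_2(4/\eta)\le K$ late trials, and $j^\star$ is one of them.

In a given trial, let $\gamma\le\Lambda$ be the average of $\rho^\pi$ over $\mathcal L^+$ minus its average over $\mathcal L^-$. Given the history before the replay, the replayed episodes are independent and $g'$ has mean $\gamma$. By Hoeffding's inequality, a deviation of size $z$ in a specified direction has conditional probability at most
$$\exp\big(-2mz^2/(1+\eta)\big). \tag{10}$$

*Early trials.* If a replay occurs, then $\gamma\le\eta Ku\le\eta g$. Acceptance therefore requires $g'-\gamma\ge(1-2\eta)g$. For $\eta\le1/10$ we have $(1+10\eta)(1-2\eta)^2\ge(1+\eta)^2$, so (10) is at most $j^{-1-\eta}e^{-\beta}$. Thus some early trial is accepted with probability at most $Ke^{-\beta}$. This step uses no guarantee for $\mathrm{Opt}(j)$.

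*Late trials.* Apply Lemmas C.1, C.3 and C.5 to both copies, with $x=u$. Except with probability $2\delta_1$, both of the following hold:

- At most a fraction $1/(4K)$ of $\mathcal L^+$ has return more than $u$ below the best.
- At most a fraction $1/(4K)$ of $\mathcal L^-$ has return more than $u$ above the worst active return.

Hence $\gamma\ge\Lambda-2(u+\Lambda/(4K))\ge\Lambda-4u$.

Since $T_j\ge\beta/u^2$, the Azuma–Hoeffding inequality gives $|g-\gamma|\le2u$, except with probability $4e^{-\beta}$. Then
$$\Lambda-6u\le g\le\Lambda+2u. \tag{11}$$
If a replay occurs, then $\gamma\ge(1-2/K)g\ge(1-\eta/2)g$. By (10) with $z=\eta g/2$, the trial is accepted except with probability $e^{-\beta}$. At $j^\star$, (11) gives $g\ge(2K-6)u\ge Ku$, so a replay does occur.

All these exceptional events have total probability at most $K(2\delta_1+6e^{-\beta})\le3K\delta_1$. Outside them, Locate stops at its first late replay, no later than trial $j^\star$. For the accepted trial, $g\ge Ku$ and (11) give
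$$u\le\Lambda<4Ku,\qquad\Lambda\le(1+6/K)g\le(1+\eta)g. \tag{12}$$

*Counting mistakes.* Put $L=\ln j^\star\le\ln\log_2(4K/x)$. Building the lists takes at most $2\sum_{j\le j^\star}T_j\le C_\eta B(\Lambda)$ episodes. In every replay $K\beta/g^2\le T_j$, and so
$$m\le(\tfrac12+5\eta)L/g^2+2T_j\le L/(Ku)^2+2T_j. \tag{13}$$
The early replays therefore take at most
$$\frac2\eta\sum_{j\text{ early}}\Big(\frac{4^jL}{K^2}+2T_j\Big)\le\frac{3\eta L}{\Lambda^2}+C_\eta B(\Lambda)$$
episodes.

It remains to count the accepted replay. If $x\ge u$, it contains at most $m+m/(4K\eta)\le(1+\eta)m$ $x$-mistakes. If $x<u$, we count all of its $m+m/\eta$ episodes, and (13) gives $m/\eta\le\eta L/u^2+2T_j/\eta$. In both cases, (12) and (13) give
$$(1+\eta)m\le(\tfrac12+5\eta)(1+\eta)^3\frac L{\Lambda^2}+3T_j\le(\tfrac12+9\eta)\frac L{\Lambda^2}+3T_j .$$
Adding these contributions proves the lemma. ∎

## D General Concentration Bounds

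**Lemma D.1 (Empirical Bernstein inequality [12, Theorem 1]).** *Let $Z_1,\dots,Z_n\in[0,1]$ be i.i.d., with average $\bar Z$ and $\hat v=\frac1n\sum_k(Z_k-\bar Z)^2$. For $y>0$, with probability at least $1-3e^{-y}$,*
$$|\bar Z-\mathbb EZ_1|\le\sqrt{2\hat vy/n}+3y/n .$$

The next lemma is standard. Its lower-tail form for Bernoulli variables appears in [1].

**Lemma D.2.** *Let $Z_k\in[0,1]$ be adapted, with conditional means $p_k$ given the past, and let $y>0$. Each of the following holds for all $n$ jointly with probability at least $1-e^{-y}$:*
$$\sum_{k\le n}Z_k\le2\sum_{k\le n}p_k+y,\qquad\qquad\sum_{k\le n}Z_k\ge\frac12\sum_{k\le n}p_k-y .$$

*Proof.* On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence $\exp\sum_{k\le n}(Z_k-2p_k)$ and $\exp\sum_{k\le n}(p_k/2-Z_k)$ are nonnegative supermartingales starting at $1$. Ville's maximal inequality gives both claims. ∎
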